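# Bias correction attains the best noise exponent of any efficient estimator for polynomial output-error systems, under the decisional Diffie–Hellman assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial output-error systems can be identified by the prediction error method (PEM), which is nonconvex, or by bias-corrected least squares, which is cheap but has a larger variance. We determine whether this loss can be avoided. We consider single-input single-output systems of degree $d\ge2$ that start from rest and are observed in white Gaussian noise of known variance $\sigma^2$. The trajectory is bounded, persistently exciting and locally exponentially stable. For fixed $d$ and $\sigma\ge1$, up to factors polynomial in the size and conditioning of the problem, $\sigma^2$ samples suffice for the global PEM over bounded, locally stable models, and $\sigma^{4d}$ samples suffice for bias correction. We prove that, under the decisional Diffie–Hellman assumption, no polynomial-time estimator has an exponent below $4d$. At any fixed noise level, multilinear systems of size $n$ can be identified with polynomial time and data if $d=O(\log n)$. Under the same assumption, they cannot if $d/\log n\to\infty$. The lower bounds are worst-case over model structures and inputs.

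*Key words:* Bias-corrected least squares, output-error models, prediction error method, sample complexity, computational complexity.

## 1 Introduction

The *prediction error method* (PEM) is the reference estimator for *output-error* models [11]. It minimizes the simulation error, which is a nonconvex function of the parameters. Bias-corrected *least squares* (LS) avoids this optimization by removing the contribution of the noise from the normal equations [18,4]. Piga and Tóth [16] developed this approach for *nonlinear output-error* (NOE) systems with polynomial nonlinearities. In their experiments the PEM was unreliable for lack of a good initialization, while the corrected estimate removed the bias at the cost of a larger variance. They presented their method as a compromise between consistency, variance and computation. This leaves open whether a compromise is necessary, or whether a better algorithm could be as cheap as bias correction and need as few data as the PEM.

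Existing results do not settle the question. Finite-sample bounds for the nonlinear PEM [15] concern the minimizer, rather than the cost of finding it. For linear systems there are efficient moment methods [1], cases without spurious minima in the limit [17], and statistical lower bounds caused by poor excitation [19]. In learning theory, cryptography gives hardness results for automata [10] and gaps between statistical and computational sample sizes [5]. In the automata results the internal computation is unobserved. In a polynomial NOE system every state is measured, the recursion is linear in the parameters, and an efficient consistent estimator exists.

In this paper we show that the compromise is necessary, and that bias correction makes the best possible one in terms of the noise exponent. For bounded, persistently excited and locally stable systems of fixed degree $d\ge2$, the data requirement of the PEM grows as $\sigma^2$ and that of bias correction as $\sigma^{4d}$. Under the *decisional Diffie–Hellman* (DDH) assumption, **no polynomial-time estimator improves on the exponent $4d$ uniformly over this class**. For cubic systems, the degree simulated in [16], the two exponents are 2 and 12.

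The proof treats measurement noise as side-channel leakage and borrows several ideas from cryptography. These are the masking of a bit by random shares [3,9,7], the reduction of noisy leakage to random probing [6], periodic resharing [14], distributed evaluation of a pseudorandom function [12], and the column-shift argument for circular security [2]. The masked circuits of [9,7] use fresh secret randomness or an independent secret seed. An NOE system at rest has neither. Our construction generates the masks from the very coefficients that they hide, keeps those coefficients persistently excited, and loses nothing in the exponent.

Section 2 states the problem. Section 3 gives the upper bounds, which use standard techniques. Section 4 states the lower bound, and Section 5 constructs the systems that establish it. The longer proofs are in the Appendix.

## 2 Problem description

Consider the single-input single-output system

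$$x(t)=\varphi_{\rm o}^\top(t)\theta_{\rm o},\qquad y(t)=x(t)+e_{\rm o}(t),\qquad t=1,\dots,N, \tag{1}$$

with $x(t)=u(t)=0$ for $t\le0$. The input is known and satisfies $|u(t)|\le1$. The noise is white, zero-mean Gaussian and independent of $u$, with known variance $\sigma^2>0$.

The $n_\theta$ entries of $\varphi_{\rm o}(t)$ are given monomials of total degree at most $d$ in
$$x(t-1),\dots,x(t-n),\ u(t),\dots,u(t-n).$$
We call this list the *dictionary*. It is *multilinear* if no variable has an exponent above one. A single integer $n\ge2$ measures size and conditioning, and we require $n_\theta,d\le n$.

Let $x_\theta$ be the output simulated from rest with parameter $\theta$. Let $g_\theta(t,s)$ be the impulse response of the recursion linearized along $x_\theta$. Thus $g_\theta(t,s)$ is the derivative of $x_\theta(t)$ with respect to a disturbance added to the recursion at time $s$. The model set $\Theta$ consists of the parameters that satisfy:

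**C1** $\|\theta\|_\infty\le n$, and $|x_\theta(t)|\le1$ for $t\le N$.

**C2** $|g_\theta(t,s)|\le n\,e^{-(t-s)/n}$ for $1\le s\le t\le N$.

An experiment is *admissible of size $n$* if $\theta_{\rm o}\in\Theta$ and the noise-free regressors are persistently exciting:

**C3** $\frac1N\sum_{t=1}^N\varphi_{\rm o}(t)\varphi_{\rm o}^\top(t)\succeq \frac1n I$.

An estimator receives $n$, $\sigma$, the dictionary and the data $\mathcal D_N=\{u(t),y(t)\}_{t=1}^N$. It may be randomized. It is *efficient* if its running time is polynomial in $n$, $N$ and $|\log\sigma|$. Real numbers are handled to polynomially many bits, and we ignore the exponentially small errors of sampling at that precision. In Sections 3, 7.1 and 7.2, all exponents written $O(1)$ are absolute constants.

## 3 Data required by the PEM and by bias correction

Write $\|v\|_N^2=\frac1N\sum_{t=1}^N v^2(t)$. The set $\Theta$ is compact, and the PEM estimate is

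$$\hat\theta_{\rm PEM}\in\arg\min_{\theta\in\Theta}\mathcal V(\theta),\qquad \mathcal V(\theta)=\|y-x_\theta\|_N^2 .$$

**Property 1** There is an absolute constant $C$ such that, in every admissible experiment, with probability at least $0.9$,
$$\|\hat\theta_{\rm PEM}-\theta_{\rm o}\|_2\le n^C\sigma/\sqrt N. \tag{2}$$

*Proof:* See Appendix 7.1. ■

Let $\mathcal H$ act on a monomial by replacing each power $x^j(s)$, $s\ge1$, with its unbiased estimate $\sigma^j\mathrm{He}_j(y(s)/\sigma)$. Here $\mathrm{He}_j$ is the monic Hermite polynomial. Samples with $s\le0$ keep their known value zero. The bias-corrected estimate is

$$\hat\theta_{\rm CLS}=\Big(\sum_t\mathcal H[\varphi_{\rm o}(t)\varphi_{\rm o}^\top(t)]\Big)^{-1}\sum_t\mathcal H[\varphi_{\rm o}(t)]\,y(t). \tag{3}$$

Suppose the dictionary is closed under lowering an output exponent by two, as multilinear and complete dictionaries are. Then (3) coincides with the estimate (17) of [16], because the two sets of normal equations differ by an invertible triangular factor.

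**Property 2** Let $r\in\{1,\dots,d\}$ bound the exponent of each output lag in the dictionary, and put $K=(1+2r\sigma^2)^{2d}$. There is an absolute constant $C$ such that, in every admissible experiment with $N\ge n^CK$, with probability at least $0.9$:

- $\|\hat\theta_{\rm CLS}-\theta_{\rm o}\|_2\le n^C\sqrt{K/N}$;
- an efficient local minimization of $\mathcal V$ around $\hat\theta_{\rm CLS}$ returns an estimate that satisfies the bound (2).

*Proof:* See Appendix 7.2. ■

The error bound of the PEM is therefore available efficiently once the record has length about $K$. The remaining question is whether it is available earlier.

## 4 Data required by every efficient estimator

Let $q$ and $2q+1$ be odd primes, and put $\lambda=\lceil\log_2q\rceil$. The group $G=\mathbb Z_{2q+1}^\times/\{\pm1\}$ has order $q$, and its elements are represented by $1,\dots,q$. It is efficiently isomorphic, in both directions, to the group of quadratic residues. We write $G$ additively.

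**Assumption DDH** There is an infinite set of such primes $q$ along which no circuits of size polynomial in $\lambda$ distinguish $(g,\alpha g,\beta g,\alpha\beta g)$ from $(g,\alpha g,\beta g,\gamma g)$ with non-negligible advantage. Here $g$ is a random generator and $\alpha,\beta,\gamma$ are independent and uniform in $\mathbb Z_q$.

All limits in $\lambda$ are taken along this set.

**Theorem 1** *Assume DDH. There is an absolute integer $C_1$ with the following property. Put $n=\lambda^{C_1}$, and let $d,\sigma,N$ depend on $q$ so that*
$$2\le d\le\lambda,\qquad 1/\lambda\le\sigma\le\lambda^{O(1)},\qquad n\le N\le\lambda^{O(1)},$$
$$N\le\lambda^{-2}\big(1-e^{-2/\sigma^2}\big)^{-2d}. \tag{4}$$
*Then there are a multilinear dictionary of degree $d$, a number $a\ge2/n$ and a random pair $(u,\theta_{\rm o})$ such that:*

1. *every realization is admissible of size $n$;*
2. *a specified entry of $\theta_{\rm o}$ equals $a$ or $-a$ with equal probability;*
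3. *every efficient estimator finds the sign of this entry with probability at most $1/2+o(1)$.*

*Proof:* See Section 5. ■

For fixed $d$, say that an estimator *achieves the noise exponent $\gamma\ge0$* if there is a constant $C'\ge1$ such that
$$\mathbb P\{\|\hat\theta-\theta_{\rm o}\|_2\le1/n\}\ge0.9 \tag{5}$$
in every admissible experiment with $\sigma\ge1$ and $N\ge n^{C'}\sigma^\gamma$.

**Corollary 1** *Fix $d\ge2$. The PEM achieves the noise exponent $2$, and the efficient estimate (3) achieves $4d$. Under DDH, no efficient estimator achieves an exponent below $4d$.*

*Proof:* The first sentence follows from Properties 1 and 2. Suppose that an efficient estimator achieves $\gamma<4d$. Take $\sigma=\lambda^A$ with $A(4d-\gamma)>C_1C'+2$, and $N=\lceil n^{C'}\sigma^\gamma\rceil$. The right side of (4) is at least $\lambda^{-2}(\sigma^2/2)^{2d}$, so (4) holds for large $\lambda$. By (5), the estimator finds the sign in Theorem 1 with probability at least $0.9$, a contradiction. ■

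The gap also occurs without letting the noise grow.

**Corollary 2** *Fix any $\sigma>0$. Consider admissible experiments with multilinear dictionaries of degree at most $d(n)$, where $2\le d(n)\le n$. The PEM achieves (5) with polynomially many samples. If $d(n)=O(\log n)$, so does the estimate (3). Under DDH, if $d(n)/\log n\to\infty$, no efficient estimator does.*

*Proof:* The positive statements follow from Properties 1 and 2 with $r=1$. For the last one, take $d=\min\{d(n),\lambda\}$ in Theorem 1. The right side of (4) then exceeds every polynomial in $\lambda$. ■

**Remark 1** The lower bound also holds when $\sigma$ is unknown, and it covers every efficient way of initializing and running the PEM. It is a worst-case statement. The order grows with $\sigma$ in Corollary 1, although only as an arbitrarily small power. The input is a sparse pulse sequence that the estimator does not choose. Stability is local, and $\sigma$ is measured against the peak value of the output, not its average power. ■

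## 5 Systems that are hard to identify

A secret coefficient will multiply a product of $d$ signs, and its contribution will be cancelled by a product of $d$ other signs. If any $2d-1$ of these signs are independent, the secret first appears in a moment of order $2d$. Estimating such a moment costs $\sigma^{4d}$ samples. The difficulty is that the system must generate the signs deterministically, while all its intermediate results are measured.

### 5.1 A computation that generates its own masks

Let $\kappa=3\lambda$, and let the *key* $k$ be uniform in $\{0,1\}^\kappa$. Put
$$\Omega=\mathbb Z_{2q}^{\lambda-1}\times\{\pm1\}^{2d-1}.$$
To *split* $z\in\mathbb Z_{2q}$ with coins $(c_2,\dots,c_\lambda,b_2,\dots,b_{2d})\in\Omega$ means to complete them with the unique $c_1,b_1$ such that
$$\sum_{h=1}^{\lambda}c_h=z,\qquad\prod_{l=1}^{2d}b_l=(-1)^z .$$

Let $L$ be the least integer with $q^L\ge q|\Omega|$. Define $\pi:G^L\to\Omega$ by reading the representatives minus one as base-$q$ digits, reducing modulo $|\Omega|$, and decoding in mixed radix. Then $\pi(0)=(0,\dots,0,1,\dots,1)$. Every fiber of $\pi$ can be sampled efficiently, and its size is within a factor $1\pm1/q$ of $q^L/|\Omega|$.

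The computation runs in rounds $\tau=0,1,\dots$. Each round has $\lambda$ *cells*, $2d\kappa$ *collectors* and $\kappa$ *checks*. Cell $(\tau,i)$ holds a *share* $z_{\tau,i}\in\mathbb Z_{2q}^\kappa$ and a *tape* $\rho_{\tau,i}\in G^{L\kappa}$, made of $\kappa$ blocks $\rho_{\tau,i,j}\in G^L$. The input supplies independent uniform matrices $R_{\tau,i}\in G^{L\kappa\times\kappa}$.

**Algorithm 1** [Round $\tau$]

**A1.1** Cell $(\tau,i)$ adds the messages it has received:
$$z_{\tau,i}=\sum_h c_{\tau-1}^{h\to i},\qquad \rho_{\tau,i}=\sum_hS_{\tau-1}^{h\to i}.$$

**A1.2** For each $j\le\kappa$, it splits the $j$-th entry of $z_{\tau,i}$ with coins $\pi(\rho_{\tau,i,j})$. The $h$-th summand becomes the $j$-th entry of $c_\tau^{i\to h}$. The $l$-th sign goes to collector $(\tau,j,l)$.

**A1.3** It sends $c_\tau^{i\to h}$ and $S_\tau^{i\to h}=R_{\tau+1,h}\,z_{\tau,i}$ to each cell $(\tau+1,h)$.

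**A1.4** For each $j$, collector $(\tau,j,l)$ outputs the product $s_l$ of the signs it has received. Check $j$ computes
$$w=1+s_1\cdots s_d-(-1)^{k_j}s_{d+1}\cdots s_{2d}. \tag{6}$$
It sets the flag $f_j=0$ if $w=1$, and $f_j=1$ otherwise.

*Start-up.* Rounds 0 and 1 are signalled by input bits. In these rounds all tapes are zero and all collectors output $+1$, so that $f=k$. All shares are zero, except that cell $(1,1)$ takes the flags of round 0 as its share. ■

By induction, for every $\tau\ge2$,
$$\sum_iz_{\tau,i}=k,\qquad\rho_{\tau,i}=R_{\tau,i}k,\qquad w=1\ \text{in every check}. \tag{7}$$

Cells and collectors are Boolean circuits of size polynomial in $\lambda$. The circuits are the same in every round and do not depend on $k$, which enters only through (6).

### 5.2 Realization as an NOE system

**Wires.** We write Algorithm 1 as an arithmetic program with two kinds of wires.

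- A *gate* is a linear combination of at most four products of operands. Each operand occurs once, in one product.
- An *operand* has the form $\mu\cdot\xi+\nu\cdot\iota$. Here $\xi$ is a gate of the current or the previous round, $\mu$ and $\nu$ are input channels private to this operand, and $\iota$ is an input channel equal to one. An operand that carries a constant or an input bit has no $\mu$-term.

Encode a bit $\beta$ as $(-1)^\beta$. A NAND of $\xi_1,\xi_2$, and the flag of a check, are respectively
$$\xi=\tfrac12(\xi_1\xi_2-\xi_1-\xi_2-1),\qquad \xi=\tfrac12(1+2w-w^2).$$
Follow each such gate by
$$\xi'=\xi\cdot\xi,\qquad\xi''=\tfrac12(3\xi-\xi\cdot\xi'). \tag{8}$$
We call the resulting block, including (6) in the case of a check, a *module*. Other modules read only its output $\xi''$. At $\xi=\pm1$ we have $\xi''=\xi$ and $d\xi''/d\xi=0$.

Products with fewer than two factors are padded with constant operands. Every product then has two factors or $d$ factors.

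**Frames.** Each round consists of five evaluations of the program, called frames. The first is the *working frame*, which executes Algorithm 1. In it $(\mu,\nu)=(1,0)$, except that operands without a $\mu$-term take their value from $\nu$. In round 0, operands that would read the previous round have $(\mu,\nu)=(0,1)$.

The other four are *test frames*. In the $h$-th test frame every $\mu$ is zero, $\nu=1$ for the operands of the $h$-th product of each gate, and $\nu=0$ otherwise. There is one exception: the operands $s_{d+1},\dots,s_{2d}$ of (6) have no $\nu$-term. Their product is never tested, so the test frames do not depend on $k$.

**Time slots.** Let $W$ be the total number of channels and wires, which we call *labels*. List the channels first and then the wires in order of evaluation. Choose positions $1\le p_1<\dots<p_W\le T$ such that
$$\text{a sum of three positions modulo $T$ determines the multiset of its terms.} \tag{9}$$
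The same then holds for sums of two. A greedy choice over the integers excludes $O(W^5)$ values at each step, so (9) can be met with $T=3p_W+1=O(W^5)$.

Each frame lasts $T$ samples. Channel $v$ is written to $u$ at position $p_v$, and $u$ is zero elsewhere. Each product in the definition of a wire $v$ becomes a dictionary monomial. It reads a label $\beta$ with lag $p_v-p_\beta$, or with lag $5T+p_v-p_\beta$ if $\beta$ belongs to the previous round.

**Amplitudes.** Put $a=1/(\lambda^2W)$. Scale every wire by $a$, except the operands $s_l$ of (6), which keep amplitude one. Rescale the coefficients accordingly. This defines a multilinear dictionary and a vector $\theta_{\rm o}$. The only entries of $\theta_{\rm o}$ that depend on the key are the $\kappa$ numbers $-(-1)^{k_j}a$.

**Property 3** The output $x$ of (1) carries the scaled wires at their positions and is zero elsewhere. There is an absolute integer $C_1$ such that, with $n=\lambda^{C_1}$, we have $a\ge2/n$ and the experiment is admissible of size $n$ for all $N\ge n$, all keys and all matrices $R_{\tau,i}$.

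*Proof:* See Appendix 7.3. ■

### 5.3 Proof of Theorem 1

**Property 4** Let $d,\sigma,N$ be as in Theorem 1. There is a randomized polynomial-time *simulator* that receives only $(R',R'k)$, where $R'\in G^{M\times\kappa}$ is uniform and $M=\lambda^{O(1)}$, and outputs a data record. Uniformly in $k$, the law of this record is within $o(1)$ in total variation of the law of $\mathcal D_N$ given $k$.

*Proof:* See Appendix 7.4. ■

DDH implies that a uniform matrix over $G$ of polynomial dimensions is computationally indistinguishable from a matrix $(\alpha_ig_j)_{ij}$ with independent uniform $\alpha_i\in\mathbb Z_q$ and $g_j\in G$ [13,2]. Replace $R'$ by such a matrix. Then $R'k=(\alpha_ig_0)_i$, where $g_0=\sum_jk_jg_j$.

Given $k_1$, the element $g_0$ is a universal hash of the other $\kappa-1$ bits. By the leftover hash lemma [8], $(g_0,g_1,\dots,g_\kappa,k_1)$ is within $\sqrt{q\,2^{1-\kappa}}$ of uniform in total variation. Now apply the matrix form of DDH again, with $\kappa+1$ columns. It follows that $(R',R'k,k_1)$ is indistinguishable from $(R',U,k_1)$, where $U\in G^M$ is uniform and independent of $(R',k)$.

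Given an efficient estimator, run it on the output of the simulator. Accept if it finds the sign of $-(-1)^{k_1}a$. On $(R',U,k_1)$ the simulated record is independent of $k_1$, so the acceptance probability is at most $1/2$. On $(R',R'k,k_1)$ it is the success probability of the estimator, up to $o(1)$, by Property 4. The two acceptance probabilities differ by $o(1)$, which proves item 3. Items 1 and 2 follow from the construction and Property 3. ■

## 6 Conclusion

For polynomial NOE systems that satisfy C1–C3, bias correction followed by local minimization attains the error bound (2) of the PEM once the record is long enough. For fixed $d\ge2$, the length required grows as $\sigma^{4d}$. Under DDH, no efficient method has a smaller exponent in the worst case, although the data determine the parameters at length $\sigma^2$, up to polynomial factors in $n$. The following cases are not covered by the lower bound:

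- inputs that are white, or chosen by the experimenter;
- globally contracting systems;
- dictionaries that contain all monomials up to a given degree.

## 7 Appendix

### 7.1 Proof of Property 1

**Lemma 1** *Let $\varepsilon_0=1/(72n^9)$.*

*(a) If $\theta\in\Theta$, $\theta'\in\mathbb C^{n_\theta}$ and $\varepsilon=\|\theta'-\theta\|_\infty\le\varepsilon_0$, then $|x_{\theta'}(t)-x_\theta(t)|\le12n^3\varepsilon$ for all $t\le N$.*

*(b) If $\theta'$ is real, $\|\theta'\|_\infty\le2n$ and $|x_{\theta'}(t)|\le1+1/n$ for all $t\le N$, then $\|\theta'-\theta_{\rm o}\|_2\le7n^4\|x_{\theta'}-x\|_N$.*

*Proof:* A product of at most $n$ numbers of modulus at most $1+1/n$ has modulus at most 3.

(a) Let $\delta=x_{\theta'}-x_\theta$, and suppose that $|\delta(s)|\le E:=12n^3\varepsilon\le1/n$ for $s<t$. Up to time $t$, $\delta$ solves the linearized recursion with a forcing term bounded by $3n\varepsilon+\frac32n^4E^2$. By C2, $\sum_s|g_\theta(t,s)|\le2n^2$. Hence $|\delta(t)|\le6n^3\varepsilon+3n^6E^2\le E$, and induction applies.

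(b) Let $\varphi'(t)$ be the regressor along $x_{\theta'}$. Then
$$\varphi_{\rm o}^\top(\theta'-\theta_{\rm o})=x_{\theta'}-x-(\varphi'-\varphi_{\rm o})^\top\theta'.$$
Each entry of $\varphi'-\varphi_{\rm o}$ has norm $\|\cdot\|_N$ at most $3n\|x_{\theta'}-x\|_N$. The right side therefore has norm at most $(1+6n^3)\|x_{\theta'}-x\|_N$. Apply C3. ■

Write $\mathcal V(\theta)=\|e_{\rm o}\|_N^2+D(\theta)-2F(\theta)$, where
$$D(\theta)=\frac1N\sum_t(x_\theta(t)-x(t))^2,\qquad F(\theta)=\frac1N\sum_te_{\rm o}(t)(x_\theta(t)-x(t)).$$

**Lemma 2** *There are absolute constants $C_0,C_2$ such that, for $N\ge n^{C_2}\sigma^2$, the following holds with probability at least $0.99$. On the Euclidean ball $\mathcal B$ of radius $2n^{-C_0}$ around $\theta_{\rm o}$,*
$$n^{-O(1)}I\preceq\nabla^2\mathcal V\preceq n^{O(1)}I .$$
*Moreover, every $\theta\in\mathcal B$ with $\mathcal V(\theta)\le\mathcal V(\theta_{\rm o})+\sigma^2/N$ satisfies $\|\theta-\theta_{\rm o}\|_2\le n^{O(1)}\sigma/\sqrt N$.*

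*Proof:* By Lemma 1(a), the polynomials $x_\theta(t)-x(t)$ and $D(\theta)$ are bounded by one on the complex polydisc of radius $\varepsilon_0$ around $\theta_{\rm o}$. Cauchy's estimates bound the derivatives of $D$ up to order three by $n^{O(1)}$ on half of this polydisc. Lemma 1(b) gives $\nabla^2D(\theta_{\rm o})\succeq n^{-O(1)}I$. The Hessian bounds thus hold for $D$ on $\mathcal B$ if $C_0$ is large.

The Taylor coefficient of $F$ at $\theta_{\rm o}$ with multi-index $\alpha$ is a centered Gaussian with standard deviation at most $\varepsilon_0^{-|\alpha|}\sigma/\sqrt N$. On the polydisc of radius $\varepsilon_0/(2n)$, summing over $\alpha$ gives
$$\mathbb E\sup|F|\le\Big(1-\frac1{2n}\Big)^{-n}\frac{\sigma}{\sqrt N}\le\frac{2\sigma}{\sqrt N}.$$
By Markov's inequality and Cauchy's estimates, with probability $0.99$ the first two derivatives of $F$ are at most $n^{O(1)}\sigma/\sqrt N$ on $\mathcal B$. This gives the Hessian bounds for $\mathcal V$ when $C_2$ is large. The last claim follows from strong convexity and $\nabla\mathcal V(\theta_{\rm o})=-2\nabla F(\theta_{\rm o})$. ■

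By Lemma 1(a), for $0<\varepsilon\le2$ the set $\{x_\theta:\theta\in\Theta\}$ is covered by $(n^{O(1)}/\varepsilon)^n$ balls of radius $\varepsilon$ in $\|\cdot\|_N$. Dudley's entropy bound [20] gives
$$\mathbb E\sup_\Theta F\le O\Big(\frac\sigma{\sqrt N}\Big)\int_0^2\sqrt{n\log(n^{O(1)}/\varepsilon)}\,d\varepsilon\le n^{O(1)}\frac\sigma{\sqrt N}.$$
We have $D(\hat\theta_{\rm PEM})\le2\sup_\Theta F$. Markov's inequality and Lemma 1(b) therefore place $\hat\theta_{\rm PEM}$ in $\mathcal B$ with probability $0.99$, provided that $N/\sigma^2$ exceeds a large power of $n$. Lemma 2 then gives (2). For smaller $N$, (2) follows from the bound $2n^{3/2}$ on the diameter of $\Theta$, after increasing $C$.

### 7.2 Proof of Property 2

For $|x|\le1$ and $y\sim\mathcal N(x,\sigma^2)$, orthogonality of the Hermite polynomials gives
$$\mathbb E\big[\sigma^j\mathrm{He}_j(y/\sigma)\big]^2=\sum_{i=0}^j\binom ji^2i!\,\sigma^{2i}x^{2(j-i)}\le(1+j\sigma^2)^j .$$
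The monomials estimated in (3) have degree at most $2d$ and output exponents at most $2r$. Each entry of each summand thus has second moment at most $K$. Summands more than $n$ samples apart are independent. After division by $N$, each entry of the two sums has variance at most $(2n+1)K/N$.

The means of these averages are the matrix in C3 and its product with $\theta_{\rm o}$. By Chebyshev's inequality, with probability $0.99$ both averages are within $n^{O(1)}\sqrt{K/N}$ of their means in norm. Together with C1 and C3, this proves the first claim.

For $C$ large, the ball of radius $n^{-C_0}$ around $\hat\theta_{\rm CLS}$ then contains $\theta_{\rm o}$ and lies in $\mathcal B$. Since $K\ge\sigma^2$, Lemma 2 applies. Projected gradient descent minimizes $\mathcal V$ on this ball to accuracy $\sigma^2/N$ in polynomially many steps, and Lemma 2 bounds the error of the result. Rounding errors act as an additional forcing term in Lemma 1(a), so polynomially many bits suffice.

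### 7.3 Proof of Property 3

**The trajectory.** Call a position modulo $T$ *occupied* if it belongs to a label. Consider a monomial of wire $v$ at a time $t\equiv p_v+\Delta$. Its factor $\beta$ reads position $p_\beta+\Delta$.

Suppose that two distinct factors $\alpha,\beta$ read occupied positions $p_{\alpha'},p_{\beta'}$. Then $p_\alpha+p_{\beta'}\equiv p_\beta+p_{\alpha'}$, so (9) gives $\alpha=\alpha'$ and $\Delta\equiv0$. Hence, when $\Delta\not\equiv0$, at most one factor reads an occupied position. By induction on $t$, each monomial vanishes except at the position of its own wire, where it reads the intended values.

**Condition C1.** Unscaled wires have modulus at most 3, and the operands $s_l$ have modulus at most 1. Thus $|x(t)|\le1$. The coefficients are bounded by $2/a$, the lags by $6T$, and $n_\theta$ by $4W$.

**Condition C3.** The Gram matrix is block diagonal, with one block per wire. Consider the unscaled regressors in any complete round after round 0.

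- For a gate other than (6), the test frames give all the unit vectors.
- For an operand, the working frame excites the $\mu$-term alone, with modulus at least one, and a test frame excites the $\nu$-term alone. This covers whichever terms are present.
- For the gate (6), we obtain $(1,0,0)$, $(0,1,0)$ and a vector $(1,\pm1,\pm1)$. Their Gram matrix is at least $I/4$.

Scaling multiplies each regressor by a constant that is at least $a^2$. For $N\ge20T$ there are at least $N/(10T)$ such rounds. The matrix in C3 is therefore at least $a^4I/(40T)$.

**Condition C2.** A *link* of the linearized recursion is a nonzero derivative of a monomial with respect to one of its output factors. Links with $\Delta\equiv0$ join wires and reproduce the linearized program. Call the other links *stray*.

In a stray link, all factors other than the differentiated one are nonzero. The monomial therefore has just two factors: the differentiated factor $\alpha$, and a factor $\beta$ that reads the position of a label $\gamma\ne\beta$. The link goes
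$$\text{from }\ p_\alpha+p_\gamma-p_\beta\quad\text{to}\quad p_v+p_\gamma-p_\beta .$$
Since $\beta\notin\{\alpha,\gamma,v\}$, neither position is occupied.

Suppose that a second stray link, with labels $\alpha_2,\beta_2,\gamma_2$, follows the first. By (9), the multisets $\{v,\gamma,\beta_2\}$ and $\{\alpha_2,\gamma_2,\beta\}$ agree, so $\beta_2=\beta$. The label $\beta$ is an operand or a channel $\mu$, and occurs in only one product. Hence $\alpha_2=\alpha$. As $v\ne\alpha$, we get $\gamma=\alpha$ and $\gamma_2=v$. A third link would likewise require $\gamma_2=\alpha$, which is false. An impulse away from the wires thus dies after at most two links.

An impulse on a wire follows only the linearized program. In a test frame it stops at a gate, because every $\mu$ is zero. In a working frame it can reach the output of its own module and enter the modules that read this output. By (8), it does not reach their outputs.

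In all cases $g_{\theta_{\rm o}}(t,s)=0$ for $t-s>12T$. The nonzero values are sums over paths of bounded length, so $|g_{\theta_{\rm o}}(t,s)|\le\lambda^{O(1)}$.

All the quantities above are bounded by fixed polynomials in $\lambda$, uniformly in $d\le\lambda$. A sufficiently large $C_1$ completes the proof.

### 7.4 Proof of Property 4

We describe $N$ rounds, which is more than the record contains, and truncate. Each operand $s_l$ of (6) is counted as a wire of its collector.

**Step 1: samples with known means.** The simulator knows the mean of every sample away from the wires and of every sample in a test frame. By (7), it also knows the remaining wires of the checks in rounds $\tau\ge2$.

For the working frames of rounds 0 and 1, it runs the system with key zero on the input generated below. The wires of amplitude one equal $1$ for every key, and each other wire is wrong by at most $4a$. The resulting error in total variation is at most $4a\sqrt{2W}/\sigma\le6/\lambda$.

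It remains to generate the input and, for $\tau\ge2$, the working-frame samples of the cells and collectors.

**Step 2: one hidden cell per round.** A sample of a cell wire has the form $y=a\xi+e_{\rm o}$ with $\xi=\pm1$. The law of $|y|$ does not depend on $\xi$. Given $|y|$, the sign of $y$ equals $\xi$ with probability $\frac12(1+\tanh(a|y|/\sigma^2))$.

We may therefore draw $|y|$ first and declare the wire *exposed* with probability $\tanh(a|y|/\sigma^2)$. An exposed wire gets the sign $\xi$, and any other wire gets an independent fair sign. The magnitudes and exposures are independent of the key and the input.

A wire is exposed with probability at most $a\,\mathbb E|y|/\sigma^2\le2a/\sigma$. A cell thus contains an exposed wire with probability at most $2/\lambda$, independently of other cells. For $\lambda\ge4$, except with probability $2/\lambda+N2^{-\lambda}$, cell $(2,1)$ has no exposed wire and every later round has a cell with none.

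Condition on magnitudes and exposures of this kind. Call the first such cell $i_\tau$ of round $\tau$ *hidden*, and put $i_1=1$. In particular, $i_2=1$. The samples of a hidden cell can be generated without knowing its wires.

**Step 3: transcripts.** For $\tau\ge2$, let the transcript $\mathcal T_\tau$ consist of:

- all the matrices $R_{\tau,i}$;
- the tapes $\rho_{\tau,i}$ with $i\ne i_\tau$;
- the messages $c_\tau^{i_\tau\to h}$ with $h\ne i_{\tau+1}$;
- the working-frame samples of the collectors of round $\tau$.

We claim that $\mathcal T_2,\dots,\mathcal T_\tau$ determine, efficiently and without $k$, all messages received by the cells $(\tau,i)$ with $i\ne i_\tau$.

The proof is by induction. The shares and tapes of the non-hidden cells of round $\tau-1$ are known, and so are their messages. In round 1 these shares and tapes are zero. The message $c_{\tau-1}^{i_{\tau-1}\to i}$ is in $\mathcal T_{\tau-1}$, or is zero if $\tau=2$. Finally,
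$$S_{\tau-1}^{i_{\tau-1}\to i}=\rho_{\tau,i}-\sum_{h\ne i_{\tau-1}}S_{\tau-1}^{h\to i}.$$
This proves the claim.

Only cell 1 is wired to the flags of the previous round. It is hidden in round 2, and the flags it reads in later rounds are zero. The transcripts therefore determine the input and all wires of all non-hidden cells. It suffices to simulate the transcripts.

**Step 4: generating a transcript.** Fix $k$ and the earlier transcripts. In the true experiment the matrices $R_{\tau,i}$ are still independent and uniform. For $i\ne i_\tau$, the simulator takes $(R_{\tau,i},\rho_{\tau,i})$ from unused rows of $(R',R'k)$. By (7), this is exactly the right law.

The share of the hidden cell is $\bar z+k$, where $\bar z=-\sum_{i\ne i_\tau}z_{\tau,i}$ is known. What remains is one triple $(R,c,Y)$ for each $j\le\kappa$:

- $R\in G^{L\times\kappa}$ is the $j$-th block of $R_{\tau,i_\tau}$;
- $c\in\mathbb Z_{2q}^{\lambda-1}$ lists the summands of entry $j$ sent to the cells $h\ne i_{\tau+1}$;
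- $Y$ contains the samples of the $2d$ collectors of check $j$.

These triples are conditionally independent. Fix $j$. Let $b\in\{\pm1\}^{2d}$ be the signs that the hidden cell sends to those collectors. The signs sent by the other cells are known, so the law of $Y$ given $b$ is known.

For $\beta\in\{0,1\}$, let $B_\beta$ be the set of sign vectors with product $(-1)^{\bar z_j+\beta}$. Splitting $\bar z_j+\beta$ defines a bijection
$$\Gamma_\beta:\Omega\to\mathbb Z_{2q}^{\lambda-1}\times B_\beta .$$
In the true experiment, $(c,b)=\Gamma_{k_j}(\pi(Rk))$. Let $Q_\beta$ be the law of $Y$ when $b$ is uniform in $B_\beta$.

The simulator takes $L$ unused rows $(R^0,\rho^0)$ of its input, so that $\rho^0=R^0k$, and proceeds as follows.

1. Set $(c,b^0)=\Gamma_0(\pi(\rho^0))$, and draw $Y$ given $b^0$.
2. Draw $b^1$ from the posterior given $Y$ under the uniform prior on $B_1$.
3. Draw $\rho^1$ uniformly from $\pi^{-1}(\Gamma_1^{-1}(c,b^1))$.
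4. Obtain $R$ from $R^0$ by adding $\rho^1-\rho^0$ to column $j$.

The posterior in the second operation is a product law conditioned on a parity. It can be sampled efficiently by dynamic programming.

The fourth operation ensures that
$$Rk=\rho^0+k_j(\rho^1-\rho^0)=\rho^{k_j}.$$
Given $(\rho^0,\rho^1,c,Y)$, the matrix $R^0$ is uniform among the solutions of $R^0k=\rho^0$. Hence, given $(Rk,c,Y)$, the matrix $R$ is uniform among those with the given value of $Rk$. The same holds in the true experiment, so we need only compare the two laws of $(Rk,c,Y)$.

If $k_j=0$, they are identical.

If $k_j=1$, then $\rho^0$ in the simulation and $Rk$ in the true experiment are uniform in $G^L$. Put $b=b^1$ in the simulation. In both experiments, given $(c,b,Y)$, the vector $Rk$ is uniform in $\pi^{-1}(\Gamma_1^{-1}(c,b))$. It therefore suffices to compare $(c,b,Y)$.

Let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Replacing the image under $\pi$ of the uniform law by the uniform law on $\Omega$ changes each experiment by at most $1/q$ in $\mathrm{Hel}$. After this replacement, in both experiments $c$ is uniform and independent of $(b,Y)$, and $b$ has the same conditional law given $Y$. The law of $Y$ is $Q_0$ in the simulation and $Q_1$ in the true experiment. For either value of $k_j$, the distance between the two laws of $(R,c,Y)$ is thus at most
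$$\mathrm{Hel}(Q_0,Q_1)+2/q. \tag{10}$$

**Step 5: the exponent.** Let $m_l^\pm$ be the Gaussian densities of the samples of collector $l$ when $b_l=\pm1$. One wire has amplitude one and the others have amplitude $a$. The squared distance between the two means is therefore at most $4+4a^2W\le8$.

Write $m_l^\pm=m_l(1\pm\delta_l)$, where $m_l=(m_l^++m_l^-)/2$. By the Cauchy–Schwarz inequality,
$$\int m_l\delta_l^2=1-\int\frac{m_l^+m_l^-}{m_l}\le1-\Big(\int\sqrt{m_l^+m_l^-}\Big)^2\le1-e^{-2/\sigma^2}=:\eta .$$
Averaging $\prod_lm_l(1+b_l\delta_l)$ over the sign vectors with a given product leaves only the constant term and the full product. The densities of $Q_0$ and $Q_1$ are therefore, in some order,
$$\Big(\prod_{l=1}^{2d}m_l\Big)\Big(1\pm\prod_{l=1}^{2d}\delta_l\Big).$$
Since $(\sqrt{1+s}-\sqrt{1-s})^2\le2s^2$ for $|s|\le1$, we obtain
$$\mathrm{Hel}^2(Q_0,Q_1)\le2\prod_{l=1}^{2d}\int m_l\delta_l^2\le2\eta^{2d}. \tag{11}$$

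The bounds (10) and (11) hold for every value of the past. The affinity $1-\mathrm{Hel}^2/2$ of two sequential experiments is at least the product of the infima of their conditional affinities. There are at most $N\kappa$ triples, so by (4) the squared distance between the two laws of all the transcripts is at most
$$N\kappa\,(4\eta^{2d}+8/q^2)\le12/\lambda+o(1).$$
Total variation is at most $\mathrm{Hel}$. Adding the errors of Steps 1 and 2 completes the proof.
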